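# TESTABLE IDENTIFICATION IN NONPARAMETRIC INSTRUMENTAL VARIABLES WITH CONVEX SUPPORT

Claude

*Autonomous unpublished manuscript*

Santos (2012) showed that every continuous density of a regressor and an instrument on a rectangle is a uniform limit of densities that are not complete. This paper determines how far such an approximation extends. We let the support be an unknown convex subset of the unit cube, on which the log density lies in a known Hölder ball of order $\gamma$. Distributions that fail bounded completeness are dense in total variation if and only if there are several regressors or $\gamma<1$. With one regressor, $\gamma\ge1$, and at least two instruments, they are nowhere dense. In that case the null hypothesis that completeness fails has a test that controls size in every sample and is consistent on an open and dense subset of the model. The proof rests on a stability inequality that holds uniformly over nearby convex supports.

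KEYWORDS: Instrumental variables, completeness, testability, convex support.

## 1. INTRODUCTION

THE NONPARAMETRIC INSTRUMENTAL VARIABLES (IV) MODEL links an outcome $Y$, a regressor $X\in\mathbf R^{d_x}$, and an instrument $Z\in\mathbf R^{d_z}$ through

$$Y=\theta_0(X)+\varepsilon,\qquad E[\varepsilon|Z]=0. \tag{1}$$

As Newey and Powell (2003) observed, $\theta_0$ is identified within a linear space of functions exactly when every $\theta$ in that space satisfies the completeness condition

$$E[\theta(X)|Z]=0\quad\Longrightarrow\quad\theta(X)=0\ \text{ a.s.} \tag{2}$$

The case for methods that do without (2) rests in good part on Lemma 2.1 of Santos (2012). A continuous density on a rectangle can be approximated by polynomials, and a polynomial density violates (2). Canay, Santos, and Shaikh (2013) used a related approximation to prove, under commonly imposed restrictions, that no test of the null hypothesis that (2) fails has power above its size. Completeness has since been widely regarded as both frail and untestable.

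We ask how far the approximation can be improved once the support is no longer required to be a rectangle. In our model the support of $(X,Z)$ is convex, bounded, and otherwise unknown. On that support the log density has Hölder norm of order $\gamma$ at most a known constant. No first stage is specified, and the model contains distributions under which $X$ and $Z$ are independent. For bounded $\theta$, our findings are as follows.

| Case | Distributions violating (2) | Level $\alpha$ tests of that null |
|---|---|---|
| $d_x\ge2$ or $\gamma<1$ | Dense | All have power at most $\alpha$ |
| $d_x=1$, $d_z=1$, $\gamma\ge1$ | Not dense | One is consistent on a nonempty open set |
| $d_x=1$, $d_z\ge2$, $\gamma\ge1$ | Nowhere dense | One is consistent on an open and dense set |

The last row is the main result, and it reverses the conclusion of the approximation lemma. It follows from a geometric relevance condition. For a smooth, strictly convex support, the condition says that the supports of $Z$ given $X=x$ differ from one another and from the marginal support of $Z$. With one regressor and at least two instruments, we show that this is necessary and sufficient for such a support to deliver completeness in a way that survives convex perturbations.

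The mechanism is simple to describe. The support of $X$ given $Z=z$ is an interval. With two instruments, $z$ can move so that one endpoint stays fixed, which turns (2) into a Volterra equation. A Volterra argument, however, must start from an interval of length zero, and an arbitrarily small change in the support can remove all such intervals. We therefore replace the uniqueness argument by a doubling inequality for the measure $|\theta(x)|\,dx$. Its constant does not depend on the slopes of the boundary, so it passes to weak limits along arbitrary sequences of convex supports.

The closest work on identification is Hu, Schennach, and Shiu (2017), who derive completeness from Volterra equations under smoothness conditions and a monotonically moving support. We take that connection from them. What we add is uniformity over unknown supports, the density of the supports for which it holds, and the resulting test. D'Haultfoeuille (2011) gives other sufficient conditions. Andrews (2017) and Chen, Chernozhukov, Lee, and Newey (2014) show that completeness is generic in a probabilistic sense, which is compatible with its failure being dense. Freyberger (2017) tests whether the identified set has at least a given diameter, and Hu and Shiu (2022) test completeness in specifications with an additive independent error. Han, Lane, and Sokullu (2026) study weak instruments while maintaining completeness. We know of no earlier model of continuous variables, restricted only by shape and smoothness, in which failure of (2) is possible but nowhere dense in total variation.

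Section 2 presents the identification results and examples. Section 3 constructs the test, and Section 4 concludes. The proofs are collected in the Appendix.

## 2. IDENTIFICATION UNDER CONVEX SUPPORT

A *convex body* is a compact convex set with nonempty interior. Distances between convex bodies are measured by the Hausdorff metric $d_H$. We let $d\equiv d_x+d_z$.

### 2.1. *Smoothness Restrictions*

Write $\gamma=k+\beta$, with $k\ge0$ an integer and $\beta\in(0,1]$. For $g:[0,1]^d\to\mathbf R$, let

$$\|g\|_\gamma\equiv\max_{|\lambda|\le k}\|D^\lambda g\|_\infty+\max_{|\lambda|=k}\ \sup_{u\ne v}\frac{|D^\lambda g(u)-D^\lambda g(v)|}{\|u-v\|^\beta}.$$

Thus $\gamma=1$ corresponds to Lipschitz functions. Fix $\gamma,L>0$. The model $\mathbf P$ consists of all laws of $(X,Z)$ with a density of the form

$$f=\frac{e^g\,1_K}{\int_Ke^g},\qquad K\subseteq[0,1]^d\text{ a convex body},\qquad\|g\|_\gamma\le L. \tag{3}$$

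We give $\mathbf P$ the total variation metric.

Let $\mathbf P_\emptyset$ be the set of laws in $\mathbf P$ under which (2) fails for some bounded $\theta$. Define $\mathbf P^{\rm sm}_\emptyset$ and $\mathbf P^{\rm int}_\emptyset$ in the same way, using $\theta\in C^\infty(\mathbf R^{d_x})$ and $E[|\theta(X)|]<\infty$, respectively. Then

$$\mathbf P^{\rm sm}_\emptyset\subseteq\mathbf P_\emptyset\subseteq\mathbf P^{\rm int}_\emptyset .$$

Failure of (2) on the Sobolev space of Santos (2012) defines a set between the first two. Failure on $L^2(X)$ defines a set between the last two.

THEOREM 2.1: *Let $\gamma,L>0$ be arbitrary.*

(i) *If $d_x\ge2$ or $\gamma<1$, then $\mathbf P^{\rm sm}_\emptyset$ is dense in $\mathbf P$.*

(ii) *If $d_x=1$ and $\gamma\ge1$, then $\mathbf P_\emptyset$ is not dense in $\mathbf P$.*

(iii) *If $d_x=1$, $\gamma\ge1$, and $d_z\ge2$, then $\mathbf P^{\rm int}_\emptyset$ is nowhere dense in $\mathbf P$.*

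REMARK 2.1: Parts (ii) and (iii) need both convexity and a fixed bound $L$. Every law in $\mathbf P$ is a total variation limit of positive polynomial densities on the whole cube. These violate (2), by Example 2.3 of Santos (2012), and each satisfies (3) for some $L$. If instead $L$ is fixed but convexity is dropped, we may approximate $K$ by a union of grid cubes and $e^g$ by a polynomial (Lemma A.4). Then (2) fails for a $\theta$ that is supported in one grid cell and is orthogonal to polynomials of sufficiently high degree.

### 2.2. *Support Restrictions*

For the rest of this section, $d_x=1$. A convex body $K\subset\mathbf R^{1+d_z}$ has projections $\mathcal X=[x_-,x_+]$ and $\mathcal Z$. Its *sections* and *slices* are

$$[a(z),b(z)]\equiv\{x:(x,z)\in K\},\qquad K^x\equiv\{z:(x,z)\in K\}.$$

These are the conditional supports of $X$ and of $Z$.

ASSUMPTION 2.1: (i) *$a(z)=b(z)$ for all $z\in\partial\mathcal Z$.* (ii) *$K^{x_-}$ and $K^{x_+}$ are disjoint subsets of $\operatorname{int}\mathcal Z$.* (iii) *The slices $K^x$, $x\in\mathcal X$, are pairwise distinct, and none equals $\mathcal Z$.*

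Part (i) says that the boundary of $K$ contains no segment parallel to the $x$ axis. Part (ii) says that the two extreme values of the regressor occur at different, interior values of the instrument. Part (iii) is the relevance condition. A rectangle violates all three, but the assumption can always be obtained by a small perturbation.

PROPOSITION 2.1: *If $d_z\ge2$, the bodies satisfying Assumption 2.1 are $d_H$-dense among the convex bodies in $[0,1]^{1+d_z}$.*

For $M\ge1$, call a Borel function $f:K\to[1/M,M]$ an *$M$-regular kernel* if

$$|f(x,z)-f(x,\tilde z)|\le M\|z-\tilde z\|\qquad\text{whenever }(x,z),(x,\tilde z)\in K.$$

No continuity in $x$ is required. For $\theta$ with $\|\theta\|_{L^1}\equiv\int_{\mathcal X}|\theta(x)|\,dx<\infty$, define

$$T\theta(z)\equiv\int_{a(z)}^{b(z)}\theta(x)f(x,z)\,dx,\qquad \omega_h(\theta)\equiv\sup_{0\le y\le h}\int_{\mathcal X\cap(\mathcal X-y)}|\theta(x+y)-\theta(x)|\,dx.$$

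The function $T\theta$ is continuous on $\operatorname{int}\mathcal Z$, and $\|T\theta\|_\infty$ denotes its supremum norm there. When $f$ is the density of $(X,Z)$, $T\theta$ equals $E[\theta(X)|Z=\cdot\,]$ times the density of $Z$.

THEOREM 2.2: *Let $d_z\ge2$, let $K$ satisfy Assumption 2.1, and let $M\ge1$. There are $\epsilon>0$ and $C<\infty$ with the following property. For every convex body $\tilde K$ with $d_H(\tilde K,K)\le\epsilon$, every $M$-regular kernel on $\tilde K$, every Lebesgue integrable $\theta$, and every $h\in(0,1]$,*

$$\|\theta\|_{L^1}\le C\left\{h^{-1}\|T\theta\|_\infty+\omega_h(\theta)\right\}, \tag{4}$$

*where all quantities are computed on $\tilde K$.*

Since $\omega_h(\theta)\to0$ as $h\downarrow0$, inequality (4) makes $T$ injective. The density of $X$ may vanish at the ends of its support, so the next statement needs a short additional argument.

COROLLARY 2.1: *Under the conditions of Theorem 2.2, there is an $\epsilon>0$ such that (2) holds for all $\theta$ with $E[|\theta(X)|]<\infty$ whenever $(X,Z)$ has an $M$-regular density on a convex body within distance $\epsilon$ of $K$.*

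Call $K$ *stable* if, for every $M$, there is an $\epsilon>0$ such that $T$ is injective on bounded functions, up to null sets, for every $M$-regular kernel on every convex body within distance $\epsilon$ of $K$. For smooth supports, stability has an exact characterization.

PROPOSITION 2.2: *Let $d_z\ge2$ and let $K$ be strictly convex with $C^2$ boundary. Then $K$ is stable if and only if Assumption 2.1(iii) holds.*

REMARK 2.2: Remark 2.1 of Santos (2012) notes that the inverse correspondence is upper hemicontinuous on a Sobolev ball. In the setting of Theorem 2.2 the inverse is Hölder continuous. Let the ball have integer order $s$, and let $\theta$ be a difference of two of its elements. We have $\omega_h(\theta)\le h\|D\theta\|_{L^1}$, and the usual interpolation inequality gives $\|D\theta\|_{L^1}\lesssim t^{-1}\|\theta\|_{L^1}+t^{s-1}$ for $t\in(0,1]$. Taking $h$ to be a small multiple of $t$ in (4) yields $\|\theta\|_{L^1}\lesssim t^{-1}\|T\theta\|_\infty+t^s$. Hence $\|\theta\|_{L^1}\lesssim\|T\theta\|_\infty^{s/(s+1)}$.

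REMARK 2.3: Theorem 2.2 also gives global identification in the quantile IV model of Chernozhukov and Hansen (2005). Let $(X,Z)$ have support $\tilde K$ as in the theorem. Suppose $(Y,X,Z)$ has a density $p$ with $p(y,\cdot,\cdot)$ $M$-regular on $\tilde K$ for all $|y|\le B$. If $\theta_1$ and $\theta_2$ are bounded by $B$ and both solve $P(Y\le\theta(X)|Z)=\tau$, then $T(\theta_1-\theta_2)=0$ for the $M$-regular kernel

$$\int_0^1p\big(t\theta_1(x)+(1-t)\theta_2(x),x,z\big)\,dt.$$

Therefore $\theta_1(X)=\theta_2(X)$ almost surely.

### 2.3. *Examples*

The first two examples show what the second instrument contributes.

EXAMPLE 2.1 (Ellipsoids): Let $X=c'Z+\sigma U$ with $\sigma>0$, where the support of $(U,Z)$ is the unit ball. Then

$$K=\{(x,z):(x-c'z)^2/\sigma^2+\|z\|^2\le1\}.$$

The slice $K^x$ is an ellipsoid centered at $xc/(\sigma^2+\|c\|^2)$. It equals $\mathcal Z$ only if $c'z=x$ for every unit vector $z$. Assumption 2.1(iii) therefore holds exactly when $c\ne0$. If $d_z\ge2$, this rank condition implies completeness for every positive Lipschitz density on $K$, and $K$ is stable.

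EXAMPLE 2.2 (Ellipses): Now let $d_z=1$, $c=\cos\phi$, and $\sigma=\sin\phi$, with $0<\phi<\pi/2$. Assumption 2.1 still holds. The section at $z=\cos t$, $t\in[0,\pi]$, is $[\cos(t+\phi),\cos(t-\phi)]$. If $f\equiv1$ and $\theta$ is the derivative of the $j$th Chebyshev polynomial, then

$$T\theta(\cos t)=\cos j(t-\phi)-\cos j(t+\phi)=2\sin(jt)\sin(j\phi).$$

The uniform law thus violates (2) whenever $\phi/\pi$ is rational, and Theorem 2.2 is false for $d_z=1$. This is the resonance familiar from the Dirichlet problem for the wave equation (John (1941)).

EXAMPLE 2.3 (A Simplex): Lemma 2.1 of Santos (2012) is stated for an arbitrary fixed compact set $K$. Its orthogonalization step is valid for product sets, and some restriction on $K$ is needed. Let $K=\{0\le z_1\le x\le z_2\le1\}$. If $\theta$ is continuous and not identically zero, it has a strict sign on some interval $[z_1,z_2]$, and so $T\theta\ne0$ for every positive density. The uniform density on $K$ therefore has a neighborhood in the supremum norm on which identification never fails. This elementary argument needs the support to be exactly $K$. Theorem 2.2 removes that requirement for the bodies it covers.

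## 3. TEST STATISTIC

Given an independent and identically distributed sample of size $n$ from $P\in\mathbf P$, consider

$$H_0:P\in\mathbf P_\emptyset,\qquad H_1:P\in\mathbf P\setminus\mathbf P_\emptyset. \tag{5}$$

A rejection is evidence that the identified set of Santos (2012) is a single function.

Let $F_n$ be the empirical distribution function of $(X,Z)$, and let $F_Q$ be the distribution function of a law $Q$. By Kiefer (1961), there is a constant $c_d\ge1$, depending only on $d$, such that

$$P\big(\sqrt n\|F_n-F_P\|_\infty\ge t\big)\le c_de^{-t^2}\qquad\text{for all }P,\ n,\text{ and }t>0. \tag{6}$$

For $\alpha\in(0,1)$, we reject when

$$D_n\equiv\inf_{Q\in\mathbf P_\emptyset}\sqrt n\|F_n-F_Q\|_\infty>\sqrt{\log(c_d/\alpha)}. \tag{7}$$

Let $\mathbf G$ be the complement in $\mathbf P$ of the closure of $\mathbf P_\emptyset$.

THEOREM 3.1: *The test (7) has size at most $\alpha$ for every $n$, and its power tends to one exponentially fast at every $P\in\mathbf G$. No test of size at most $\alpha$ has power above $\alpha$ at any $P\in\mathbf P\setminus\mathbf G$. The open set $\mathbf G$ is nonempty if and only if $d_x=1$ and $\gamma\ge1$. If in addition $d_z\ge2$, then $\mathbf G$ is dense, and the same conclusions hold with $\mathbf P_\emptyset^{\rm int}$ in place of $\mathbf P_\emptyset$.*

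The step from approximation in total variation to the absence of power is the one used by Romano (2004) and Canay, Santos, and Shaikh (2013). The new content is the description of $\mathbf G$.

REMARK 3.1: Theorem 3.1 establishes that a test exists. We give no algorithm for the infimum in (7), and the constants in Theorem 2.2 come from a compactness argument. Laws with rectangular support lie outside $\mathbf G$, by Lemma A.4 and the polynomial argument of Santos (2012). The required sample size grows without bound as such laws are approached.

## 4. CONCLUSION

Among distributions with bounded convex support and a known Hölder bound on the log density, failure of bounded completeness is dense exactly when there are several regressors or the bound is weaker than Lipschitz. In the remaining cases identification is testable. With at least two instruments, it can then be confirmed from data on an open and dense subset of the model.

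## APPENDIX

### A. *Notation and Definitions*

Objects attached to a body $K_n$ carry the subscript $n$. The *mirror image* of a statement is the statement obtained by replacing $x$ with $-x$, which exchanges the roles of $a$ and $b$.

We use the following standard facts; see Rockafellar (1970) and Schneider (2014). In (F2)–(F4), $K_n\to K$ are convex bodies. Statements involving $a$, $b$, or $K^x$ assume $d_x=1$.

- **(F1)** The function $a$ is convex and $b$ is concave. On $\operatorname{int}\mathcal Z$ they are locally Lipschitz and $a<b$.
- **(F2)** We have $\operatorname{vol}(K_n\triangle K)\to0$, and each compact subset of $\operatorname{int}K$ eventually lies in $\operatorname{int}K_n$. Each compact subset of $\operatorname{int}\mathcal Z$ eventually lies in $\operatorname{int}\mathcal Z_n$, and $a_n\to a$ and $b_n\to b$ uniformly on it.
- **(F3)** If $z_n\in\mathcal Z_n$ and $z_n\to z$, then $\liminf a_n(z_n)\ge a(z)$ and $\limsup b_n(z_n)\le b(z)$.
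- **(F4)** For $x\in\operatorname{int}\mathcal X$, $K^x$ is a convex body in $\mathbf R^{d_z}$, $K_n^x\to K^x$, and $\partial K_n^x\to\partial K^x$.

Applied to a constant sequence, (F3) shows that $b-a$ is upper semicontinuous. It also shows that $a$ and $b$ are continuous on all of $\mathcal Z$ under Assumption 2.1(i).

### B. *Proofs*

LEMMA A.1 (Doubling): *Let $f$ be $M$-regular on a convex body with $x_+-x_-\le R$. Let $\theta$ be Lebesgue integrable, and put $\nu(dx)\equiv|\theta(x)|1_{\mathcal X}(x)\,dx$. Let $\zeta:[0,\ell]\to\operatorname{int}\mathcal Z$ be 1-Lipschitz, with $\ell\le R$ and $a\circ\zeta$ convex. Suppose that*

$$p\le a(\zeta(t))\le q\ \text{ for all }t,\qquad b(\zeta(0))\le q<r\equiv b(\zeta(\ell)).$$

*Then, for all $h\in(0,1]$ and a constant $C_0$ depending only on $M$ and $R$,*

$$\nu([p,r])\le C_0\Big\{\nu([p,q])+h^{-1}\max_t|T\theta(\zeta(t))|+\omega_h(\theta)\Big\}.$$

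PROOF: Put $\tau\equiv\max_t|T\theta(\zeta(t))|$ and $N\equiv\lceil(r-q)/h\rceil\le(R+1)/h$. Let $\eta\equiv(r-q)/N\le h$ and $u_i\equiv q+i\eta$ for $0\le i\le N$. Let $t_i$ be the first time at which $b(\zeta(t))=u_i$, so that $t_0<\dots<t_N$. Write $z_i\equiv\zeta(t_i)$ and $m_i\equiv\nu([p,u_i])$. Let $J_i\subseteq[p,q]$ be the interval with endpoints $a(z_i)$ and $a(z_{i+1})$.

The sections at $z_i$ and $z_{i+1}$ differ by $J_i$ and $[u_i,u_{i+1}]$, and their intersection lies in $[p,u_i]$. Subtracting $T\theta(z_i)$ from $T\theta(z_{i+1})$ therefore gives

$$\left|\int_{u_i}^{u_{i+1}}\theta(x)f(x,z_{i+1})\,dx\right|\le2\tau+M\nu(J_i)+M(t_{i+1}-t_i)m_i. \tag{8}$$

Let $e_i$ be the smaller of the integrals of the positive and negative parts of $\theta$ over $[u_i,u_{i+1}]$. The left side of (8) is at least $M^{-1}(m_{i+1}-m_i-e_i)-Me_i$. Hence

$$m_{i+1}\le\{1+M^2(t_{i+1}-t_i)\}m_i+2M\tau+M^2\nu(J_i)+2M^2e_i. \tag{9}$$

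Since $a\circ\zeta$ is convex, the sequence $a(z_i)$ is first nonincreasing and then nondecreasing. Thus $\sum_i\nu(J_i)\le2m_0$.

For every constant $c$, we have $e_i\le\int_{u_i}^{u_{i+1}}|\theta-c|$, because $|\theta-c|$ dominates the negative part of $\theta$ when $c\ge0$ and the positive part when $c\le0$. Taking $c=\theta(y)$ and averaging over $y\in[u_i,u_{i+1}]$, we obtain

$$\sum_ie_i\le\frac1\eta\sum_i\iint_{[u_i,u_{i+1}]^2}|\theta(x)-\theta(y)|\,dx\,dy\le2\omega_h(\theta).$$

Iterating (9) now yields

$$m_N\le e^{M^2R}\{(1+2M^2)m_0+2MN\tau+4M^2\omega_h(\theta)\},$$

which is the claim. *Q.E.D.*

LEMMA A.2: *Let $K$ satisfy Assumption 2.1(ii).* (i) *All convex bodies close enough to $K$ also satisfy it.* (ii) *Every $z^*\in K^{x_+}$ is the endpoint of a segment $[z^0,z^*]\subset\operatorname{int}\mathcal Z$ such that, for some $x_-<p<q<x_+$, we have $p<a<q$ on the segment and $b(z^0)<q$.*

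PROOF: If $K_n\to K$, all limit points of the two extreme slices of $K_n$ lie in the corresponding slices of $K$. Together with (F2), this proves (i).

For (ii), note that $K^{x_+}$ is a compact convex subset of the open set $\operatorname{int}\mathcal Z\setminus K^{x_-}$. Follow any ray from $z^*$, and choose $z^0$ just after it leaves $K^{x_+}$. Then $b(z^0)<x_+$, and $x_-<a<b\le x_+$ on the segment. Compactness supplies $p$ and $q$. *Q.E.D.*

PROOF OF THEOREM 2.2: Suppose the theorem is false. Then there are convex bodies $K_n\to K$, $M$-regular kernels on them, numbers $h_n\in(0,1]$, and functions $\theta_n$ such that

$$\|\theta_n\|_{L^1}=1,\qquad h_n^{-1}\|T_n\theta_n\|_\infty+\omega_{h_n}(\theta_n)\to0. \tag{10}$$

Along a subsequence, $\nu_n(dx)\equiv|\theta_n(x)|1_{\mathcal X_n}(x)\,dx$ converges weakly to a probability measure $\nu$ carried by $\mathcal X$. We will show that $\nu=0$. Every path used below has length at most $\pi\sup_n\operatorname{diam}K_n$, so the constant in Lemma A.1 does not depend on $n$.

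Since $d_z\ge2$, $\partial\mathcal Z$ is connected. Hence

$$I\equiv a(\partial\mathcal Z)=b(\partial\mathcal Z)$$

is a compact interval. It has positive length, because $I=\{x\}$ would imply $K^x\supseteq\partial\mathcal Z$ and so $K^x=\mathcal Z$. By Assumption 2.1(ii), $I\subset(x_-,x_+)$.

*Step 1: $\nu$ vanishes on an open interval that meets $I$.* Choose $x_0\in\operatorname{int}I$ with $\nu(\{x_0\})=0$. The convex body $K^{x_0}$ contains a point $z^0\in\partial\mathcal Z$, which necessarily lies in $\partial K^{x_0}$. Since $K^{x_0}\ne\mathcal Z$, its boundary also contains a point $z^1\in\operatorname{int}\mathcal Z$. Put $\rho\equiv b(z^1)-a(z^1)>0$.

By (F4), there are $z_n^0,z_n^1\in\partial K_n^{x_0}$ converging to $z^0,z^1$. They can be joined within $\partial K_n^{x_0}$ by a path of length at most $\pi\operatorname{diam}K_n$. To obtain one, intersect $K_n^{x_0}$ with a two-dimensional plane through both points and an interior point, and follow the boundary of the resulting planar convex set.

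Let $w_n\equiv b_n-a_n$. By (F2), (F3), and Assumption 2.1(i), we have $w_n(z_n^1)\to\rho$, and there are $\delta_n\to0$ with

$$\delta_n>\max\Big\{w_n(z_n^0),\ \sup_{\partial\mathcal Z_n}w_n\Big\}.$$

The set $\{w_n\ge\delta_n\}$ is compact and lies in $\operatorname{int}\mathcal Z_n$, where $w_n$ is continuous. For large $n$, we may therefore follow the path from $z_n^1$ until $w_n$ first equals $\delta_n$. This arc lies in $\operatorname{int}\mathcal Z_n$.

At each point of the arc, exactly one of the equalities $a_n=x_0$ and $b_n=x_0$ holds. Both cannot hold because $w_n>0$, and if neither held, the point would be interior to $K_n^{x_0}$. By connectedness, the same equality holds on the whole arc. Passing to a subsequence, and to the mirror image if necessary, assume that it is $a_n=x_0$.

Traverse the arc backward and apply Lemma A.1 with $[p,q]=[x_0,x_0+\delta_n]$. By (10),

$$\nu_n([x_0,x_0+\rho/2])\le C_0\,\nu_n([x_0,x_0+\delta_n])+o(1).$$

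The right side tends to zero because $\nu(\{x_0\})=0$. Thus $\nu((x_0,x_0+\rho/2))=0$, which completes Step 1.

From now on, $(p,q)$ denotes the largest open $\nu$-null interval containing the one just found. Each of $p$ and $q$ is either infinite or a point of $\mathcal X$. Define the relatively open subset of $\mathcal Z$

$$W\equiv\{z\in\mathcal Z:p<a(z),\ b(z)<q\}.$$

*Step 2: If $q<x_+$, no point $z^*$ in the closure of $W$ has $b(z^*)=q$ and $a(z^*)>p$.* Suppose such a point exists. Take an open ball $V$ around it with $a>p$ on $V\cap\mathcal Z$. This ball meets $W$. It also meets $\{b>q\}$, by concavity of $b$ on a segment from $z^*$ to $K^{x_+}$. Both sets are relatively open in $\mathcal Z$, so some segment in $V\cap\operatorname{int}\mathcal Z$ starts in $W$ and ends in $\{b>q\}$.

By concavity, $b>q$ exactly on a terminal piece of this segment. On the remaining closed piece, $a<b\le q$. We can therefore shorten the segment so that $p<a<q$ throughout while $b>q$ still holds at its end.

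Choose $p<\tilde p<\tilde q<q<r$ such that $\tilde p<a<\tilde q$ on the segment, $b<\tilde q$ at its start, and $b>r$ at its end. By (F2), $a_n$ and $b_n$ satisfy the same inequalities for large $n$. Lemma A.1 gives

$$\nu_n([\tilde p,r])\le C_0\,\nu_n([\tilde p,\tilde q])+o(1)\to0.$$

Hence $\nu((p,r))=0$, contradicting the maximality of $(p,q)$. The mirror image of Step 2 holds by the same argument.

*Step 3: $I\subset(p,q)$.* Suppose $q\le\max I$, so that $q<x_+$. Since $I$ is an interval meeting $(p,q)$, there are $z_j\in\partial\mathcal Z$ whose values $a(z_j)=b(z_j)$ lie in $(p,q)$ and increase to $q$. These points belong to $W$, and any limit point contradicts Step 2. The mirror image argument gives $p<\min I$.

*Step 4: $p\le x_-$ and $q\ge x_+$.* Let $A\equiv\{a\le p\}$ and $B\equiv\{b\ge q\}$. By Step 3, these are compact convex subsets of $\operatorname{int}\mathcal Z$. Since $\mathcal Z$ is the convex hull of its boundary, (F1) gives $b\ge\min I>p$ and $a\le\max I<q$ everywhere. Thus $A=K^p$ if $p$ is finite, and $B=K^q$ if $q$ is finite.

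Suppose $q<x_+$. A point of $\partial B$ outside $A$ would lie in the closure of $W=\mathcal Z\setminus(A\cup B)$ and contradict Step 2. So $\partial B\subseteq A$, and convexity gives

$$K^{x_+}\subseteq B\subseteq A.$$

In particular, $p$ is finite. If $p=x_-$, these inclusions contradict Assumption 2.1(ii). If $p>x_-$, the mirror image argument gives $A\subseteq B$. Then $K^p=K^q$, contradicting Assumption 2.1(iii). Hence $q\ge x_+$, and likewise $p\le x_-$.

*Step 5: $\nu$ has no mass at $x_-$ or $x_+$.* Let $z_n^*$ maximize $b_n$. Along a subsequence, $z_n^*\to z^*\in K^{x_+}$. Take $z^0$ and the two numbers from Lemma A.2(ii), and call the latter $\tilde p$ and $\tilde q$. By (F2), Lemma A.1 applies to $K_n$ on $[z^0,z_n^*]$ for large $n$. Since $b_n(z_n^*)=\max\mathcal X_n$, Step 4 yields

$$\nu_n([\tilde p,\infty))\le C_0\,\nu_n([\tilde p,\tilde q])+o(1)\to0.$$

So $\nu(\{x_+\})=0$, and likewise $\nu(\{x_-\})=0$. Steps 4 and 5 give $\nu(\mathcal X)=0$, a contradiction. *Q.E.D.*

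PROOF OF COROLLARY 2.1: By Lemma A.2(i), we may reduce $\epsilon$ so that the support satisfies Assumption 2.1(ii). All notation in this proof refers to that support.

Suppose $E[|\theta(X)|]<\infty$ and $E[\theta(X)|Z]=0$. The density of $X$ is bounded away from zero on compact subsets of $(x_-,x_+)$, so $\theta$ is locally Lebesgue integrable there. Consequently $T\theta$ is continuous, and hence zero, on the open set

$$O\equiv\{z\in\operatorname{int}\mathcal Z:x_-<a(z),\ b(z)<x_+\}.$$

Take a segment and numbers $p,q$ as in Lemma A.2(ii). Along it, $b$ is concave and is maximal at the end, so it is nondecreasing. For $r\in(q,x_+)$, stop the segment when $b$ first equals $r$. The stopped segment lies in $O$, and its sections lie in $[p,r]$. Applying Lemma A.1 to $\theta1_{[p,r]}$ and letting $h\downarrow0$ gives

$$\int_p^r|\theta|\le C_0\int_p^q|\theta|.$$

Letting $r\uparrow x_+$ shows that $\theta$ is integrable near $x_+$. The mirror image argument covers $x_-$. Thus $\theta$ is Lebesgue integrable, $T\theta=0$ on $\operatorname{int}\mathcal Z$, and (4) gives $\theta=0$ almost everywhere. *Q.E.D.*

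PROOF OF PROPOSITION 2.1: First shrink the given body so that it lies in the open cube. Choose distinct $z^-,z^+\in\operatorname{int}\mathcal Z$ close to $K^{x_-}$ and $K^{x_+}$. The convex hull of the body with $(x_--\eta,z^-)$ and $(x_++\eta,z^+)$, for small $\eta>0$, satisfies Assumption 2.1(ii). By Lemma A.2(i), further small perturbations preserve this property.

Approximate the result by a polytope

$$\{(x,z):\alpha_jx+\beta_j'z\le c_j,\ j=1,\dots,J\}.$$

Since $d_z\ge2$, a small perturbation of the coefficients makes every $\alpha_j$ nonzero and the $\beta_j$ pairwise linearly independent. We verify the rest of Assumption 2.1 for this polytope.

If $a(z)<b(z)$, the midpoint of the section satisfies every constraint strictly, because no $\alpha_j$ is zero. Hence $z\in\operatorname{int}\mathcal Z$, which proves (i).

Suppose $K^p=K^q$ with $p<q$. By (ii), at least one of $p,q$ is interior to $\mathcal X$, so the common slice is a full-dimensional polytope. Each of its facets is normal to $\beta_j$ for exactly one $j$. That constraint binds on the facet at both $x=p$ and $x=q$, which forces $\alpha_j=0$, a contradiction.

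Finally, suppose $K^x=\mathcal Z$. On a facet of $\mathcal Z$, (i) gives $a=b=x$. Some constraint with $\alpha_j>0$ then binds at $x$ on a subset of the facet with positive $(d_z-1)$-dimensional measure. The same is true of some constraint with $\alpha_l<0$. Both $\beta_j$ and $\beta_l$ are normal to the facet, again a contradiction. *Q.E.D.*

PROOF OF PROPOSITION 2.2: Strict convexity gives Assumption 2.1(i) and makes each extreme slice a single point. These points lie in $\operatorname{int}\mathcal Z$, since otherwise $K$ would have two supporting hyperplanes at one boundary point. Under Assumption 2.1(iii) they are distinct. Then all of Assumption 2.1 holds, and Theorem 2.2 gives stability.

If Assumption 2.1(iii) fails, there are three cases.

*Case 1: $K^{x_0}=\mathcal Z$.* The body $K+([0,\eta]\times\{0\})$ contains $[x_0,x_0+\eta]\times\mathcal Z$. On it, the kernel $f\equiv1$ annihilates every bounded $\theta$ that is supported in $[x_0,x_0+\eta]$ and integrates to zero. Since $\eta>0$ is arbitrary, $K$ is not stable.

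*Case 2: $K^{x_-}=K^{x_+}=\{z^0\}$.* Translate so that $x_-=-x_+$, and let

$$\tilde K\equiv K\cap\{|x|\le x_+-\eta-\eta\|z-z^0\|^2\}.$$

These convex bodies tend to $K$ as $\eta\downarrow0$. The points $(\pm(x_+-\eta),z^0)$ are interior to $K$, so $\tilde K^x=\tilde K^{-x}$ when $|x|$ is close to $x_+-\eta$. The kernel $f\equiv1$ annihilates every bounded odd $\theta$ supported on such $x$.

*Case 3: $K^p=K^q=S$ with $x_-<p<q<x_+$.* Sections over $S$ have positive length, so $S\subset\operatorname{int}\mathcal Z$. Moreover $\{a\le p\}=S$. Otherwise some $z$ has $b(z)<p$, and a segment from $z$ to $S$ contains a point with $a\le p=b$. That point lies in $K^p\setminus K^q$, which is impossible. Similarly, $\{b\ge q\}=S$.

The functions $u\equiv p-a$ and $v\equiv b-q$ are concave, are $C^2$ near $S$, and have positive maxima. They are therefore positive on $\operatorname{int}S$ and vanish on $\partial S$ with nonzero gradients. Using $u$ as a local coordinate near $\partial S$ shows that $v/u$ extends to a positive $C^1$ function on $S$.

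Set $f(x,z)\equiv v(z)/u(z)$ when $x<p$, and $f\equiv1$ otherwise. This kernel is $M$-regular on $K$ for some $M$, and it annihilates $\theta=1\{x>q\}-1\{x<p\}$. *Q.E.D.*

LEMMA A.3: *Let $P_n,P\in\mathbf P$ have supports $K_n,K$. If $P_n\to P$ weakly, then $K_n\to K$ in $d_H$ and $P_n\to P$ in total variation.*

PROOF: By the Blaschke selection theorem and the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $K_n\to K_*$, a compact convex set, and $g_n\to g_*$ uniformly. Weak convergence gives $P(K_*)=1$, so $K_*\supseteq K$ and $K_*$ is a convex body. By (F2), $P_n$ then converges in total variation to the law with density proportional to $e^{g_*}1_{K_*}$. That law must be $P$, and so $K_*=K$. *Q.E.D.*

LEMMA A.4: *Every $P\in\mathbf P$ with support $K$ is a total variation limit of laws with density proportional to $\psi1_K$, where $\psi$ is a polynomial that is positive on the cube and satisfies $\|\log\psi\|_\gamma<L$.*

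PROOF: Let $\varphi$ be a smooth probability density with compact support in the open cube, and put

$$g_\eta(v)\equiv(1-\eta)\int g\big((1-\eta)v+\eta u\big)\varphi(u)\,du.$$

This function is smooth, satisfies $\|g_\eta\|_\gamma\le(1-\eta)L$, and tends to $g$ uniformly as $\eta\downarrow0$. Now approximate $e^{g_\eta}$ by polynomials in $C^{k+1}([0,1]^d)$. Their logarithms converge to $g_\eta$ in $\|\cdot\|_\gamma$. *Q.E.D.*

LEMMA A.5: *Let $K_0\subset\mathbf R^2$ be the parallelogram with vertices $(x,z)=\pm(2,2)$ and $\pm(4,-1)$. For every convex body $K$ close enough to $K_0$ and every $\frac15$-Lipschitz $f:K\to[1,2]$, the operator $T$ is injective on bounded functions.*

PROOF: For $K_0$, we have $b(z)=6z+10$ on $[-2,-1]$ and $a(z)=-2-\frac23(z+2)$ on $[-2,1]$. The unique maximizer of $b$ is $-1$. When convex functions converge to an affine function on an open interval, their one-sided derivatives converge uniformly on compact subintervals. Hence, for $K$ close to $K_0$ and with dots denoting derivatives:

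- the smallest maximizer $z^*$ of $b$ lies in $(-1.1,-0.9)$;
- $b(-1.9)<0$, $b(-1.1)>3$, and $\dot b\ge5$ almost everywhere on $[-1.9,-1.1]$;
- $a\in[-3,-1]$ and $-1\le\dot a\le-\frac12$ almost everywhere on $[-1.9,-0.9]$.

Let $\theta$ be bounded with $T\theta=0$. Let $S_+$ and $S_-$ be the essential suprema of $|\theta|$ on $[1,3]$ and $[-3,-1]$.

Both $a$ and $b$ are locally bi-Lipschitz on $(-1.9,z^*)$. At almost every $z$ in this interval they are therefore differentiable, and their values are Lebesgue points of $\theta$. Taking difference quotients in $T\theta=0$ gives

$$|\theta(b(z))|\,\dot b(z)\le2S_-+\tfrac15\|\theta\|_{L^1}\qquad\text{for almost every }z\in(-1.9,z^*). \tag{11}$$

Restricting (11) to $[-1.9,-1.1]$ yields $5S_+\le2S_-+\frac15\|\theta\|_{L^1}$. Since $K_0=-K_0$, the same inequality holds with $S_+$ and $S_-$ exchanged. Hence $\max\{S_+,S_-\}\le\frac1{15}\|\theta\|_{L^1}$.

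Integrating (11) over its interval, which has length at most one, now gives $\int_0^{x_+}|\theta|\le\frac13\|\theta\|_{L^1}$. By symmetry, $\int_{x_-}^0|\theta|\le\frac13\|\theta\|_{L^1}$. Thus $\|\theta\|_{L^1}=0$. *Q.E.D.*

PROOF OF THEOREM 2.1: For part (i), it suffices to approximate a law with density proportional to $\psi1_K$ as in Lemma A.4.

*Part (i) with $d_x\ge2$.* Fix a small $\eta\in(0,1)$. Choose $(x^0,z^0)\in\operatorname{int}K$ with $x_1^0\ge\max_Kx_1-\eta$, and define the convex body

$$\tilde K\equiv K\cap\{x_1\le x_1^0-\eta\|z-z^0\|^2\}.$$

The part removed has volume at most $(1+d_z)\eta$. Choose $r\in(0,1)$ such that $K$ contains all $(x,z)$ with $\max_j|x_j-x_j^0|\le r$ and $\|z-z^0\|\le r$. Consider the box

$$x_1^0-\eta r^2<x_1<x_1^0,\qquad|x_j-x_j^0|<r\quad(j\ge2).$$

For $x$ in this box, $(x,z)\in\tilde K$ if and only if $\eta\|z-z^0\|^2\le x_1^0-x_1$. This condition does not involve $x_2$.

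We can now use the polynomial argument of Santos (2012) in the variable $x_2$. Let $\chi$ be a nonzero smooth function with compact support in the box, and let $\theta\equiv\partial^j\chi/\partial x_2^j$ with $j>\deg\psi$. Then $\theta\ne0$, and integration by parts gives $\int\theta\psi1_{\tilde K}\,dx=0$ for every $z$. The law with density proportional to $\psi1_{\tilde K}$ thus belongs to $\mathbf P_\emptyset^{\rm sm}$. It converges to the given law as $\eta\downarrow0$.

*Part (i) with $d_x=1$ and $\gamma<1$.* Replace $K$ by $K\cap(\mathbf R\times\tilde{\mathcal Z})$, where $\tilde{\mathcal Z}\subset\operatorname{int}\mathcal Z$ is a convex body close to $\mathcal Z$. The law changes by an arbitrarily small amount. By (F1), $a$ and $b$ are Lipschitz on $\tilde{\mathcal Z}$, and $b-a$ is bounded away from zero there. Let

$$\theta_N(x)\equiv\cos(Nx),\qquad c_N(z)\equiv\frac{\int_{a(z)}^{b(z)}\theta_N(x)\psi(x,z)\,dx}{\int_{a(z)}^{b(z)}\theta_N^2(x)\psi(x,z)\,dx}.$$

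Integration by parts shows that the numerator is $O(1/N)$ and that the denominator is bounded away from zero for large $N$, both uniformly on $\tilde{\mathcal Z}$. Their Lipschitz constants are bounded uniformly in $N$. Extend $c_N$ to all $z$ by composing it with the nearest point projection onto $\tilde{\mathcal Z}$.

The function $r_N(x,z)\equiv c_N(z)\theta_N(x)$ then has supremum norm $O(1/N)$ and Lipschitz constant $O(1)$. Therefore

$$\|\log(1-r_N)\|_\gamma=O(N^{\gamma-1})\to0.$$

For large $N$, the law with density proportional to $\psi(1-r_N)1_K$ belongs to $\mathbf P$. It annihilates $\theta_N$ by the definition of $c_N$, and it converges to the law with density proportional to $\psi1_K$.

*Part (iii).* By Proposition 2.1 and (F2), the laws whose support satisfies Assumption 2.1 are dense in $\mathbf P$. Fix such a law $P$, with support $K$.

Since $\gamma\ge1$, every $g$ in (3) has Lipschitz constant at most $\sqrt d\,L$. There is therefore one $M$ such that every density in $\mathbf P$ whose support has volume at least $\operatorname{vol}(K)/2$ is $M$-regular. By Lemma A.3 and Corollary 2.1, a neighborhood of $P$ is disjoint from $\mathbf P_\emptyset^{\rm int}$. The union of these neighborhoods is open and dense.

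*Part (ii).* Given part (iii), we may assume $d_z=1$. Let $P$ be uniform on $(\frac12,\frac12)+\sigma K_0$, with $K_0$ as in Lemma A.5. Take a density in $\mathbf P$ whose support is close to that of $P$, undo the translation and scaling, and divide by its minimum. If $\sigma$ is small enough, depending only on $L$, the result takes values in $[1,2]$ and is $\frac15$-Lipschitz. By Lemmas A.3 and A.5, a neighborhood of $P$ is disjoint from $\mathbf P_\emptyset$. *Q.E.D.*

PROOF OF THEOREM 3.1: The infimum in (7) may be taken over a countable dense subset of $\mathbf P_\emptyset$, so $D_n$ is measurable. If $P\in\mathbf P_\emptyset$, then $D_n\le\sqrt n\|F_n-F_P\|_\infty$, and (6) gives size control.

If $P\in\mathbf G$, Lemma A.3 implies that

$$\rho\equiv\inf_{Q\in\mathbf P_\emptyset}\|F_P-F_Q\|_\infty>0.$$

Let $t_\alpha$ denote the critical value in (7). Once $\sqrt n\rho>t_\alpha$, the triangle inequality and (6) bound the probability of not rejecting by $c_d\exp\{-(\sqrt n\rho-t_\alpha)^2\}$.

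For fixed $n$, the rejection probability of any test is continuous in total variation. If it is at most $\alpha$ on $\mathbf P_\emptyset$, it is at most $\alpha$ on the closure of $\mathbf P_\emptyset$.

These arguments apply unchanged to $\mathbf P_\emptyset^{\rm int}$. The claims about $\mathbf G$ follow from Theorem 2.1. *Q.E.D.*
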